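# USING RESCALING IN KERNEL COMPRESSIVE SENSING: A SHARPER ERROR BOUND FROM A SIMPLER PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernel compressive sensing recovers a signal by fitting its first $d$ feature space coordinates to $n$ random measurements. For Gaussian measurement vectors in feature space, Qi and Hughes bounded the error of this fit using a theorem on the smallest singular value of a random matrix. In this paper, we prove their bound by two rescalings. The first, applied to one column of the measurement matrix, gives the density of the error up to a constant. The second, applied to the error itself, bounds its tail. The proof quotes no singular value estimate or concentration inequality, and its only estimate beyond monotonicity is $1+t\le e^t$. It also gives a smaller error with a higher probability. For $n=2d$, the limiting ratio of squared recovery error to squared approximation error is 2, where the earlier bound gives about 12.7.

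***Index Terms***—Compressive sensing, Kernel methods, Least squares.

## 1. INTRODUCTION

Rescaling a variable often tells us what we need about an integral without our having to evaluate it. For example, if $p$ is a probability density on $\mathbb R^d$ and $\lambda>0$, then $p(\lambda x)$ has integral $\lambda^{-d}$. A set on which $p(x)\le Kp(\lambda x)$ therefore has probability at most $K\lambda^{-d}$, whatever the normalizing constant of $p$ may be. This is a familiar way to bound the length of a Gaussian vector, and an instance of the likelihood ratio method (see [1]).

With this in mind, consider the recovery method of Qi and Hughes [2]. It maps a signal to a feature space, where the signal lies near a known subspace, and estimates its coordinates in that subspace by least squares. The coordinate error is a random pseudoinverse applied to a random vector, and the proof in [2] bounds these two factors separately. The vector is handled by the one-sided Chebyshev inequality. The pseudoinverse is handled by the Davidson–Szarek bound [3, Theorem II.13], whose proof uses Gordon's comparison theorem and Gaussian concentration. Most of the difficulty lies in that citation.

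The same estimator is known elsewhere as Gaussian sketched least squares. Its mean squared error was computed by Bartan and Pilanci (see [4, Theorem 2.1]). Its error has a multivariate Student distribution, a classical fact about regression coefficients [5] that was derived for sketching in [6] and [7] from Wishart distribution theory. This is the work closest to ours, and it allows a second proof to be assembled from known results. One identifies the squared error as a ratio of independent chi-squared variables, through Wishart theory or the rotation and Schur complement argument for Hotelling's statistic [8, Section 5.2]. One then applies a Chernoff bound for the beta distribution [9, 10] and simplifies the exponent. That route also yields the sharper bound below, so we do not claim the error distribution or its tail inequality as new.

In this paper, we give a direct proof that needs neither chain of results. The key idea is that the error density is a Gaussian integral whose argument can be absorbed into a single column of the matrix. This gives the shape of the density, and the shape is all that the rescaling above requires. No chi-squared representation, moment generating function or normalizing constant has to be found.

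Section 2 describes the estimator and the result to be proved. Section 3 compares the old and new bounds, and Section 4 contains the whole proof.

## 2. SIGNAL RECOVERY BY LEAST SQUARES IN FEATURE SPACE

Let $\Phi$ map signals into a real feature space $\mathcal F$ with orthonormal basis $v_1,\dots,v_q$. Fix a signal $y$ and an integer $1\le d\le q$, and write

$$
\Phi(y)=\sum_{i=1}^d\beta_iv_i+w,\qquad w=\sum_{j=d+1}^q\gamma_{j-d}v_j. \tag{1}
$$

Thus $\|w\|=\|\gamma\|$ is the error of the best approximation from $v_1,\dots,v_d$. All norms are Euclidean.

Given vectors $e_1,\dots,e_n\in\mathcal F$, we observe $M_k=\langle e_k,\Phi(y)\rangle$. Setting $G_{ki}=\langle e_k,v_i\rangle$ for $i\le d$ and $\epsilon_k=\langle e_k,w\rangle$, we have $M=G\beta+\epsilon$. The estimator of [2] is

$$
\hat\beta=G^+M,\qquad \hat\Phi(y)=\sum_{i=1}^d\hat\beta_iv_i, \tag{2}
$$

where $G^+=(G^TG)^{-1}G^T$ when $G$ has rank $d$.

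### 2.1. The Guarantee of Qi and Hughes

Let $n>d$, and let the $e_k$ be i.i.d. $\mathcal N(0,\frac1nI)$. The theorem of [2] says that, for $b>0$ and $0<r<1-\sqrt{d/n}$,

$$
\|\Phi(y)-\hat\Phi(y)\|^2\le\frac{\|\gamma\|^2+b}{\big(1-\sqrt{d/n}-r\big)^2}+\|\gamma\|^2 \tag{3}
$$

with probability at least

$$
\frac{b^2}{b^2+V}\,\big(1-e^{-nr^2/2}\big),\qquad V=\operatorname{var}\big(\|\epsilon\|^2\big)=\frac2n\|\gamma\|^4. \tag{4}
$$

This is the statement that the argument in [2] establishes, and the range of $r$ is the one in which its singular value bound is positive. Our copy of [2] has several misprints: $\beta$ stands for $\gamma$ in the numerator of (3) and for $b$ in (4), $r$ appears under the square root, and $V$ is given as $\|\gamma\|^2/n$. Read literally, that version is false, as we check at the end of Section 4. The form of the first factor in (4) will not matter, since we replace it by 1.

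## 3. COMPARISON OF THE BOUNDS

Put $s=\sqrt{d/n}+r$. The right side of (3) always exceeds $\big(1+(1-s)^{-2}\big)\|\gamma\|^2$, whereas we shall obtain $(1-s^2)^{-1}\|\gamma\|^2$. Table 1 evaluates both factors at $n=2d$, the choice made in the experiments of [2].

| $r$ | 0.2 | 0.1 | 0.05 | $\to0$ |
|---|---|---|---|---|
| Bound (3), as $b\to0$ | 117 | 27.9 | 17.9 | $7+4\sqrt2\approx12.7$ |
| Bound (5) below | 5.64 | 2.87 | 2.34 | 2 |

**Table 1.** Bounds on the squared error, in units of $\|\gamma\|^2$, for $n=2d$.

The gap arises because an operator norm allows $\epsilon$ to point in the direction that $G^+$ stretches most. In fact $\epsilon$ is isotropic and independent of $G$, and the error density retains this information.

## 4. ERROR ANALYSIS OF THE ESTIMATOR

**Theorem.** *Let $\Phi(y)$ and $\hat\Phi(y)$ be as in (1) and (2), with $n>d$ and $e_1,\dots,e_n$ i.i.d. $\mathcal N(0,\frac1nI)$. For $0<r<1-\sqrt{d/n}$,*

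$$
\|\Phi(y)-\hat\Phi(y)\|^2\le\frac{\|\gamma\|^2}{1-\big(\sqrt{d/n}+r\big)^2} \tag{5}
$$

*with probability at least $1-e^{-nr^2/2}$. In particular, for every $b>0$, (3) holds with probability at least (4).*

*Proof.* Since $G$ has independent Gaussian entries and $n>d$, it has rank $d$ almost surely, and so $\hat\beta-\beta=G^+\epsilon$. If $\gamma=0$, recovery is exact. Otherwise $v_1,\dots,v_d,w/\|\gamma\|$ are orthonormal, so the entries of $A=\sqrt n\,G$ and $h=\sqrt n\,\epsilon/\|\gamma\|$ are all independent $\mathcal N(0,1)$ variables. By Pythagoras,

$$
\|\Phi(y)-\hat\Phi(y)\|^2=\|\gamma\|^2\big(1+\|z\|^2\big),\qquad z=A^+h. \tag{6}
$$

*Rescaling a column.* Given $A$, the vector $z$ is centered Gaussian with covariance $A^+(A^+)^T=(A^TA)^{-1}$. Averaging this Gaussian density over $A$, whose columns we call $a_1,\dots,a_d$, shows that $z$ has density

$$
p(x)=C\int_{\mathbb R^{n\times d}}\sqrt{\det(A^TA)}\;\exp\Big(-\frac12\|Ax\|^2-\frac12\sum_{i=1}^d\|a_i\|^2\Big)\,dA,
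$$

where $C$ does not depend on $x$. Substituting $AQ$ for $A$, with $Q$ orthogonal, gives $p(x)=p(Qx)$. We may therefore take $x=(\|x\|,0,\dots,0)^T$, and the exponent becomes

$$
-\frac12\big(1+\|x\|^2\big)\|a_1\|^2-\frac12\sum_{i=2}^d\|a_i\|^2.
$$

Now substitute $ta_1$ for $a_1$, where $t=(1+\|x\|^2)^{-1/2}$. The exponent turns into the one for $x=0$, while $dA$ gains a factor $t^n$ and $\sqrt{\det(A^TA)}$ gains a factor $t$. Hence

$$
p(x)=p(0)\big(1+\|x\|^2\big)^{-(n+1)/2}. \tag{7}
$$

*Rescaling the error.* Put $\rho=\sqrt{d/n}$, $s=\rho+r<1$ and $\lambda=\rho/s<1$. By (6), the bound (5) fails exactly when $z$ lies in

$$
B=\{x:u(x)>s^2\},\qquad u(x)=\frac{\|x\|^2}{1+\|x\|^2}.
$$

For $x\in B$ we have $(1-\lambda^2)u(x)>s^2-\rho^2=2\rho r+r^2$, so (7) gives

$$
\frac{p(x)}{p(\lambda x)}=\big(1-(1-\lambda^2)u(x)\big)^{(n+1)/2}\le e^{-n\rho r-nr^2/2}. \tag{8}
$$

On the other hand, since $p$ is a density and $d=n\rho^2$,

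$$
\int_{\mathbb R^d}p(\lambda x)\,dx=\lambda^{-d}=(1+r/\rho)^d\le e^{n\rho r}. \tag{9}
$$

Together, (8) and (9) give $\Pr(z\in B)=\int_Bp(x)\,dx\le e^{-nr^2/2}$, which proves (5).

Finally, (5) implies (3) because $1-s^2\ge(1-s)^2$, and (4) is at most $1-e^{-nr^2/2}$. $\square$

The same computation shows that the limiting constant in (5) is the best possible. For $0<r<\rho$, take $s=\rho-r$ and $\lambda=\rho/s>1$. On the set where $u(x)<s^2$, the ratio in (8) is at most

$$
(1+\rho^2-s^2)^{(n+1)/2}\le\sqrt2\,e^{n\rho r-nr^2/2},
$$

while $\lambda^{-d}=(1-r/\rho)^d\le e^{-n\rho r}$. The squared error therefore falls below $\|\gamma\|^2/\big(1-(\rho-r)^2\big)$ with probability at most $\sqrt2\,e^{-nr^2/2}$. Consequently, if $\gamma\ne0$ and $n\to\infty$ with $d/n$ fixed,

$$
\frac{\|\Phi(y)-\hat\Phi(y)\|^2}{\|\gamma\|^2}\longrightarrow\frac1{1-d/n}\quad\text{in probability.} \tag{10}
$$

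This also rules out the misprinted statement mentioned in Section 2.1. With $n=2d$, $\|\gamma\|=1$ and $\|\beta\|^2=b=r=0.01$, it would put the squared error below 1.3 with probability tending to 1, whereas the limit in (10) is 2.

## 5. CONCLUSION

We have derived the recovery guarantee of Qi and Hughes, over its full range of parameters, from the formula for a Gaussian density and linear changes of variable. The resulting bound has no parameter $b$ and has the correct limit for every fixed ratio $d/n$. Like the original, it concerns the error in feature space and assumes that the measurement vectors are Gaussian there. Vectors obtained by passing Gaussian vectors through a nonlinear feature map generally lack the symmetry behind (7), and would need a different argument.
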